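# On the Optimality of Binary Quantizers for Distributed Bayesian Estimation: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the estimation of a random parameter by sensors that observe it in Gaussian noise and share a budget of $R$ bits. Vempaty, He, Chen, and Varshney proved that $R$ identical one-bit sensors maximize the posterior Fisher information when the signal-to-noise ratio (SNR) is at most $2\ln(4/\pi)\approx0.483$. We give a simpler, self-contained proof. Its main step is one application of the Cauchy–Schwarz inequality to the score of the quantized observation, shifted by half the parameter. The Fisher information of the threshold quantizer is never evaluated, and no estimate of the Gaussian $Q$-function is needed. The proof holds for every prior and covers the larger range $\mathrm{SNR}\le 8/\pi-2\approx0.546$.

**Index Terms—** Distributed estimation, binary quantizers, rate constraint, posterior Fisher information.

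## I. Introduction

Sensors with limited bandwidth must quantize their observations before reporting them to a fusion center (FC). Estimation from one-bit reports has been studied by Ribeiro and Giannakis [1], and the design of a common binary quantizer by Kar, Chen, and Varshney [2]. When the total rate is fixed, one must also choose between many coarse sensors and a few fine ones. For detection, Chamberland and Veeravalli [3] showed that one-bit sensors are optimal if some binary rule retains half the information in an observation. Tarighati and Jaldén [4] treated the case where the number of sensors is also limited.

Vempaty, He, Chen, and Varshney [5] carried the criterion of [3] over to Bayesian estimation. Their theorem [5, Theorem 5.4] states that identical binary quantizers are optimal for Gaussian observations with SNR at most $2\ln(4/\pi)$. To verify the criterion, they express the Fisher information (FI) of a threshold quantizer through the Gaussian tail function $Q$. They then apply the inequality

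$$Q(x)Q(-x)\le\tfrac14e^{-x^2/2},\tag{1}$$

quoted from [3], and average over the prior with Jensen's inequality. We know of no simpler proof in the literature.

Our proof uses two standard tools. The first is that the score of a quantized observation is a conditional expectation of the original score; see Barnes, Han, and Özgür [6, Lemma 1]. The second is the Cauchy–Schwarz lower bound on FI, applied to quantized data by Stein, Mezghani, and Nossek [7] and by Stoica, Shang, and Cheng [8]. The bounds in [7] and [8] do not by themselves give the theorem. The step we add is to shift the score before applying the inequality. The contributions are the following:

- We bound the FI of the threshold quantizer directly in terms of the prior variance. This one step replaces the closed-form expression, inequality (1), and the averaging by Jensen's inequality.
- We deduce the theorem of [5] on a larger SNR range, without using any result of [3] or [5].
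- As a supplement, we show that a best binary quantizer exists, a point not addressed in [5].

Sec. II sets up the model, and Sec. III contains the entire proof. Sec. IV gives the supplement, and Sec. V concludes.

## II. Problem Formulation

The parameter $\theta$ has an arbitrary prior with mean $\mu_\theta$ and finite variance $\sigma_\theta^2$. Given $\theta$, the observations $Y_1,\dots,Y_N$ are independent with distribution $\mathcal N(\theta,\sigma^2)$. Sensor $i$ sends $U_i=\gamma_i(Y_i)$, where the quantizer $\gamma_i$ is a measurable map into a set of $D_i$ symbols. We denote by $\Gamma(R)$ the set of strategies $\gamma=(\gamma_1,\dots,\gamma_N)$, with any $N$, such that

$$\sum_{i=1}^N\lceil\log_2D_i\rceil\le R.\tag{2}$$

The information of a single quantizer $\delta$ with output $U=\delta(Y)$ is

$$F(\delta)=-E\left[\frac{\partial^2\ln p(U|\theta)}{\partial\theta^2}\right]=E\left[\left(\frac{\partial\ln p(U|\theta)}{\partial\theta}\right)^2\right].$$

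Expectations include the average over $\theta$, and the two forms agree because $\sum_up(u|\theta)=1$. The log-likelihoods of conditionally independent outputs add, so the sensors contribute

$$F_D(\gamma)=\sum_{i=1}^NF(\gamma_i)\tag{3}$$

to the posterior FI. The other contributions, from the prior and from the FC's own observation, do not depend on $\gamma$. As in [5], the objective is therefore to maximize $F_D$. This minimizes the posterior Cramér–Rao lower bound, and hence the mean-square error whenever the estimator attains that bound.

As in the proof of [5, Proposition 5.1], identical binary quantizers are called *optimal* if every strategy in $\Gamma(R)$ is matched or exceeded by $R$ sensors using a common binary quantizer.

Subtracting $\mu_\theta$ from the parameter and the observations, and dividing both by $\sigma$, multiplies every $F(\delta)$ by $\sigma^2$. We may thus work with the normalized model

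$$Y=\theta+W,\qquad E[\theta^2]=\rho:=\sigma_\theta^2/\sigma^2,$$

where $W$ is independent of $\theta$ and has the standard normal density $\phi$.

## III. Optimality of Binary Quantizers Under Rate Constraints

In this section, we bound the information of an arbitrary quantizer from above and that of the threshold quantizer from below. The theorem then follows by counting bits.

### A. Preliminaries

**Lemma 3.1.** *Let $U=\delta(Y)$ and $V=E[W\mid U,\theta]$. Then $F(\delta)=E[V^2]\le1$.*

*Proof.* Differentiating $p(u|\theta)=\int_{\{\delta=u\}}\phi(y-\theta)\,dy$ gives, for each output $u$ of positive probability,

$$\frac{\partial\ln p(u|\theta)}{\partial\theta}=\frac{\int_{\{\delta=u\}}(y-\theta)\phi(y-\theta)\,dy}{p(u|\theta)}=E[W\mid U=u,\theta].$$

Hence $F(\delta)=E[V^2]\le E[W^2]=1$. ∎

### B. The threshold quantizer

Let $\operatorname{sgn}(y)$ equal $1$ for $y\ge0$ and $-1$ otherwise. In the original units, this quantizer compares the observation with $\mu_\theta$.

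**Lemma 3.2.** *For every prior, $F(\operatorname{sgn})\ge\dfrac2\pi-\dfrac\rho4$.*

*Proof.* Take $U=\operatorname{sgn}(\theta+W)$ in Lemma 3.1. By the definition of $V$, we have $E[\theta V]=E[\theta W]=0$ and $E[UV]=E[UW]$. Since $U^2=1$, the Cauchy–Schwarz inequality gives

$$\sqrt{F(\operatorname{sgn})+\rho/4}=\sqrt{E\big[(V+\theta/2)^2\big]}\ \ge\ E\big[U(V+\theta/2)\big]=E\big[U(W+\theta/2)\big].\tag{4}$$

With $\operatorname{sgn}(W)$ in place of $U$, the last expectation would equal $E|W|=\sqrt{2/\pi}$. It remains to check that this replacement cannot increase it.

Condition on $\theta=t$, where by symmetry we may assume $t\ge0$. Then $U-\operatorname{sgn}(W)$ equals $2$ for $-t\le W<0$ and vanishes otherwise. The replacement therefore lowers the conditional expectation by

$$2\int_{-t}^0(w+t/2)\,\phi(w)\,dw.\tag{5}$$

This is nonnegative, because $w+t/2$ is odd about the midpoint of $[-t,0]$ and $\phi$ is increasing on that interval. ∎

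### C. The low SNR regime

**Theorem 3.3.** *For Gaussian observations and any prior with*

$$\frac{\sigma_\theta^2}{\sigma^2}\le\frac8\pi-2,$$

*it is optimal to use $R$ sensors with identical binary quantizers. In particular, this holds when $\sigma_\theta^2/\sigma^2\le2\ln(4/\pi)$.*

*Proof.* Given $\gamma\in\Gamma(R)$, let $\beta$ have the largest $F$ among $\operatorname{sgn}$ and the binary quantizers occurring in $\gamma$. By Lemma 3.2, $F(\beta)\ge1/2$. Consequently,

$$F(\gamma_i)\le\lceil\log_2D_i\rceil\,F(\beta)\qquad\text{for every }i.$$

Indeed, both sides vanish if $D_i=1$, the choice of $\beta$ covers $D_i=2$, and Lemma 3.1 gives $F(\gamma_i)\le1\le2F(\beta)$ if $D_i\ge3$. Summing and using (2) and (3), we obtain $F_D(\gamma)\le RF(\beta)$, which is the information delivered by $R$ copies of $\beta$. The last assertion follows from $\ln x\le x-1$ at $x=4/\pi$. ∎

The bit count above is the exchange argument of [3] and [5], written as one inequality. Lemma 3.1 is the Gaussian case of the data processing inequality for FI [9]. The simplification lies in Lemma 3.2.

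To see what that lemma removes, recall that [5] starts from the closed form

$$F(\operatorname{sgn})=E\left[\frac{\phi(\theta)^2}{Q(\theta)Q(-\theta)}\right].$$

The bound of [7] reproduces this same ratio. The bound of [8, Eq. (51)] amounts to replacing the denominator by $1/4$. Over all priors, this gives $F(\operatorname{sgn})\ge1/2$ only for $\rho\le\ln(4/\pi)$, half the required range. That route therefore needs the finer estimate (1). The shortest proof of (1) known to us passes to two dimensions and compares the Gaussian measures of a square and a disc, in the manner of Pólya [10]. A nonlinear function of $\theta$ must then still be averaged over the prior.

The shift in (4) avoids all of these steps. Since $\theta$ is orthogonal to the score, the shift adds exactly $\rho/4$ to the second moment, so the prior enters only through its variance. The coefficient $1/2$ centers the integrand in (5), so the sign of that integral is evident without evaluating it.

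## IV. Existence of an Optimal Binary Quantizer

In Theorem 3.3, as in [5], the binary quantizer may depend on the strategy with which it is compared. In this section, we show that a single quantizer serves for all strategies. This is not needed for the result proved in [5].

We use Bauer's maximum principle [11, Ch. 7]: a continuous convex function on a nonempty compact convex subset of a locally convex Hausdorff space attains its maximum at an extreme point.

**Proposition 4.1.** *For every prior, $F$ attains its maximum over binary quantizers.*

*Proof.* The set $K=\{q\in L^2(\phi(y)\,dy):0\le q\le1\}$ is convex, and it is compact and metrizable in the weak topology. For real $t$ and $k=0,1,2$, the linear functional

$$m_k(q,t)=E\big[W^kq(t+W)\big]=\int q(y)\,(y-t)^ke^{ty-t^2/2}\,\phi(y)\,dy$$

is weakly continuous in $q$. Put $h(q,t)=m_1(q,t)^2/m_0(q,t)$, with $0/0=0$. This is convex in $q$, and the Cauchy–Schwarz inequality gives $0\le h\le m_2\le1$.

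The function $h(\cdot,t)$ is clearly continuous where $m_0>0$. If $m_0(q,t)=0$, then $q=0$ almost everywhere, and continuity at that point follows from $h\le m_2$. By dominated convergence,

$$G(q)=E\big[h(q,\theta)+h(1-q,\theta)\big]$$

is continuous and convex on $K$. It therefore has a maximizer $q^*$ that is an extreme point of $K$.

Both functions $q^*\pm\min(q^*,1-q^*)$ belong to $K$, so $q^*$ takes only the values $0$ and $1$ almost everywhere. On such functions, $G=F$ by Lemma 3.1. ∎

Under the hypothesis of Theorem 3.3, $R$ copies of this quantizer maximize $F_D$ over $\Gamma(R)$, for every $R$.

## V. Conclusion

We gave a short proof that identical one-bit sensors are optimal for rate-constrained Bayesian estimation in Gaussian noise at low SNR. Shifting the score by half the parameter reduces the required estimate to the Cauchy–Schwarz inequality and the monotonicity of the normal density on a half-line. The same argument raises the admissible SNR from $2\ln(4/\pi)$ to $8/\pi-2$. This condition is sufficient, and we do not claim that it is necessary.
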